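# Only the Ties Matter: A Necessary and Sufficient Condition for the Convergence of Monte Carlo Exploring Starts

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo Exploring Starts (MCES) is known to converge when all actions of a state receive the same effective update, and to fail under certain other schemes. This paper locates the dividing line. Consider any rule that sets the start-action probabilities and learning-rate weights of a state from its current estimates, and is locally Lipschitz on each greedy region. For every discount factor in $(1/2,1)$, such a rule converges on all finite MDPs, under all strictly exploring sequences of start-state distributions, if and only if it treats actions tied for the maximum equally. Its behaviour away from ties is irrelevant. Thus initial-visit MCES converges with Boltzmann start actions at every temperature, but can fail with $\epsilon$-greedy start actions for every $\epsilon\in(0,1)$. First-visit MCES can fail whichever such rule selects the start actions. It converges once it is modified in an arbitrarily thin band around the ties, even if sample averages are kept everywhere else. Finally, we show that a bias towards greedy actions, although insufficient in general, gives convergence with high probability from pessimistic initial estimates.

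## 1 Introduction

We consider an agent acting in a finite Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A(s)$, bounded rewards and discount factor $\gamma$. Either $\gamma<1$, or $\gamma=1$ and every policy terminates almost surely. Let $\mathcal P$ be the set of deterministic policies. A policy $\pi\in\mathcal P$ has action values $q_\pi$ and state values $V_\pi(s)=q_\pi(s,\pi(s))$. The optimal action values are $q_*$, and $\|\cdot\|$ is the maximum norm.

At iteration $k$, MCES selects a policy $\pi_k\in\mathcal P$ that is greedy for its estimate $q_k$. Ties are broken by a fixed order, or at random with a fixed positive lower bound on the probability of each greedy policy. The algorithm draws a start pair from
$$\sigma_k(s,a)=f_k(s)\,g_k(a|s)$$
and follows $\pi_k$ afterwards. Writing $\tilde q_k(s,a)$ for the return from the first occurrence of $(s,a)$, it sets
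$$
q_{k+1}=q_k+\eta_k(\tilde q_k-q_k),\qquad
\eta_k(s,a)=\begin{cases}\alpha_k h_k(s,a)&\text{if $(s,a)$ is the start pair,}\\ \alpha_k\ell_k(s)&\text{if $(s,a)$ first occurs later,}\\ 0&\text{otherwise.}\end{cases}\tag{1}
$$
Throughout, $\{\alpha_k\}$ is deterministic, positive and non-increasing, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. The information $\mathcal F_k$ available before the start pair is drawn includes $q_k$, $\pi_k$, $\sigma_k$ and the weights $h_k>0$, $\ell_k\ge0$.

The *initial-visit* (IV) method has $\ell_k=0$. The *first-visit* (FV) method with scalar learning rates has $h_k=\ell_k=1$. *Sample averages* (SA) correspond to $\alpha_k=1/(k+1)$ and weights $(k+1)/(n_k(s,a)+1)$, where $n_k$ counts earlier updates.

First-visit returns are unbiased by the strong Markov property [16]. Hence
$$q_{k+1}=q_k+\alpha_k\big(\mu_k(q_{\pi_k}-q_k)+w_k\big),\qquad \mathbb E[w_k\mid\mathcal F_k]=0,\tag{2}$$
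where products are entrywise and the *effective update* is
$$\mu_k(s,a)=\sigma_k(s,a)h_k(s,a)+\ell_k(s)\,\mathbb P\big((s,a)\text{ first occurs after the start}\mid\mathcal F_k\big).$$
The second term vanishes unless $a=\pi_k(s)$. We write $\bar q_k(s)=\max_a q_k(s,a)$ and call $D_k(s,a)=\bar q_k(s)-q_k(s,a)$ the *gap* of $(s,a)$.

In a large problem the start states may come from the environment, a curriculum or a search procedure. The designer controls only what happens within a state. We formalise this choice for MDPs with a common action set $\mathcal A$, where $|\mathcal A|\ge2$.

**Definition.** A *local rule* assigns to each $b\in\mathcal A$, and each $x\in\mathbb R^{\mathcal A}$ with $x_b=\max_a x_a$,

- a distribution $g(\cdot|x,b)$ with full support,
- weights $h(a|x,b)\in(0,H]$ and $\ell(x,b)\in[0,H]$, where $H$ is a constant.

For each $b$, these functions are locally Lipschitz in $x$. The rule is applied in state $s$ with $x=q_k(s,\cdot)$ and $b=\pi_k(s)$, so it may jump when the greedy action changes. Put $m=gh$. The rule is *balanced* if
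$$m(a|x,b)=m(b|x,b)\quad\text{and}\quad \ell(x,b)=0\qquad\text{whenever } a\ne b \text{ and } x_a=x_b.\tag{3}$$

### 1.1 Previous work

The convergence of MCES was posed as an open problem by Sutton [3] and by Sutton and Barto [4]. Tsitsiklis [6] proved it for updates that are uniform over all pairs, and [7, 8] treat undiscounted problems. Convergence also holds under feedforward structure [9, 10]. Delattre and Fournier [11] need no uniformity when $\gamma<1/2$.

The closest work is that of Oliviers and Vinnicombe [1, 2]. They prove that IV MCES converges under arbitrary strictly exploring start states if the effective update is the same for all actions of each state. Their method is to follow the sequence of policies and show that each change is an improvement with probability bounded below. Our convergence proofs use that method.

On the negative side, Bertsekas and Tsitsiklis [5, Example 5.12] give a counterexample with non-uniform updates, and Chen [12] gives a certified one for the state-value recursion. The examples in [1] concern IV/SA and FV/SA MCES. They use start distributions tailored to the current policy and rest on mean-field analysis and simulation. That paper leaves the first-visit method without a fix. It closes by suggesting that convergence holds under *greedy bias*:
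$$\mu_k(s,\pi_k(s))\ge\mu_k(s,a)\qquad\text{for all }k,s,a.\tag{4}$$

Two older ideas are related to ours. Williams and Baird [13] showed that the order of updates can make asynchronous policy iteration cycle, and that suitably low initial values prevent this. Perkins and Precup [14] showed that approximate policy iteration converges if the improvement operator has a small Lipschitz constant. Here the evaluated policy remains greedy and the Lipschitz constant is unrestricted.

### 1.2 Contributions

Our main result classifies all local rules.

**Theorem 1.** *Fix $\gamma\in(1/2,1)$, a sequence $\{\alpha_k\}$ and a local rule. The following are equivalent.*

1. *The rule is balanced.*
2. *$q_k\to q_*$ almost surely for every finite MDP, every $q_0$ and all start-state distributions with $\inf_{k,s}f_k(s)>0$, which may depend on the past.*
3. *The same holds for all deterministic sequences $\{f_k\}$ with $\inf_{k,s}f_k(s)>0$.*

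| Start action | Updates | Always converges |
|---|---|---|
| bounded below | IV, $h=1/g$ | yes, as shown in [1] |
| Boltzmann, any temperature | IV, $h=1$ | yes |
| uniform or Boltzmann | $h=1$, $\ell=\min\{1,(x_b-\max_{a\ne b}x_a)/\theta_0\}$, any $\theta_0>0$ | yes |
| $\epsilon$-greedy, any $\epsilon\in(0,1)$ | IV, $h=1$ | no |
| fixed and non-uniform | IV, $h=1$ | no |
| any | FV, $h=\ell=1$ | no |

Section 2 proves necessity with one construction that defeats every unbalanced rule, whatever the size or sign of the imbalance. Section 3 proves sufficiency in a form that allows history-dependent weights, and deduces a fix for FV/SA MCES. The $\epsilon$-greedy row shows that (4) does not guarantee convergence. Section 4 proves that it does so with high probability from pessimistic estimates.

## 2 Counterexample for every unbalanced rule

**Theorem 2.** *Consider an unbalanced local rule, $\gamma\in(1/2,1)$ and $\delta>0$. There are a finite MDP, an estimate $q_0$ and a deterministic sequence $\{f_k\}$ with $\inf_{k,s}f_k(s)>0$ such that, with probability at least $1-\delta$, the estimate $q_k$ has no limit and $\pi_k$ is suboptimal infinitely often.*

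The mechanism has three parts. Suppose two actions share a successor whose value suddenly changes. An unbalanced rule tracks the change at two different speeds, so the slightly worse action is greedy for a while. A binary tree then magnifies this small error. Finally, the magnified error produces a sudden change at the input of the next tree in a ring.

### 2.1 The MDP

Let (3) fail at $x^*$, with $b=0$ and $a=1$. We can then choose $\varphi\in\{0,1\}$ such that
$$r_0:=m(0|x^*,0)+\varphi\,\ell(x^*,0)\quad\text{differs from}\quad r_1:=m(1|x^*,0).$$
Choose $p\in(0,1)$ with $\beta:=\gamma p>1/2$. Put $\Lambda=3H$ and $m_-=\frac12\min_{a,b\in\{0,1\}}m(a|x^*,b)$. Define
$$
c_0=\frac\beta2\min_{1/2\le t\le1}|e^{-r_0t}-e^{-r_1t}|,\qquad
\tau_0=\min\Big\{\frac12,\frac{c_0}{4\Lambda}\Big\},\qquad
c_1=\frac12m_-e^{-\Lambda}\beta c_0\tau_0 .
$$
Let $E_i=(\beta+\frac12)^{i-1}c_1$, and $c_i=E_{i-1}/2$ for $i\ge2$. Then
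$$c_i<\beta E_{i-1},\qquad E_i=c_i+\beta E_{i-1}\qquad(i\ge2).\tag{5}$$
Since $\beta>1/2$, we can fix a depth $d\ge1$ with $\beta E_d\ge2$.

We first describe the MDP through costs. It has $M$ modules, indexed modulo $M$. Module $j$ consists of a *gate* $G_j$ and a complete binary tree with levels $d,\dots,0$. Each node at level $i$ is a *group* of $N^{d+1-i}$ states. The integers $N$ and $M$ are chosen later.

- At $G_j$, action 0 is free and leads to a uniform state in the root group of tree $j$. Action 1 costs 1 and terminates. The gate is *open* when it selects action 0 and *closed* otherwise.
- At level $i\ge1$, action $a\in\{0,1\}$ costs $ac_i$ and leads to a uniform state in the $a$-th child group.
- At a leaf, that is, a state at level 0, action $a\in\{0,1\}$ costs $ac_0$ and leads to $G_{j-1}$.

Each of these moves succeeds with probability $p$. Otherwise the episode terminates. Any further action terminates at cost
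$$Y=2+\frac{\max\{1,c_0,\dots,c_d\}}{1-\gamma}.$$
Each leaf has its own *feeder* state, all of whose actions lead to that leaf with certainty. There is also an *idle* state, all of whose actions terminate. These states have zero costs and no incoming transitions, so their estimates play no role.

To keep the estimates near $x^*$, take a small $\kappa>0$ and define the reward of action $a$ as
$$x^*_a-\gamma x^*_0\,\mathbf 1\{\text{the episode continues}\}-\kappa\cdot\text{cost}.$$
As $x_0^*=x_1^*$, the return telescopes to $x_a^*-\kappa\cdot(\text{discounted cost})$ when all later actions lie in $\{0,1\}$. We therefore work with the cost estimates
$$y_k(s,a)=\frac{x_a^*-q_k(s,a)}{\kappa}.$$

Action 0 is optimal everywhere. The optimal cost values for actions $(0,1)$ are $(0,c_i)$ at level $i$ and $(0,1)$ at a gate. We call these the *rest values*. Initialise $q_0=q_*$, except that $y_0(G_0,0)=2$.

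With learning rates at most 1, the estimates $y_k(s,0)$ and $y_k(s,1)$ stay in $[0,Y)$, while those of further actions stay equal to $Y$. The greedy action at a gate or tree state is thus whichever of 0 and 1 has the smaller $y_k$.

### 2.2 The sampling strategy

The strategy is a fixed list of operations, each assigning weights to some start states. The idle state receives the weight needed to make the total $Z=3N^{d+1}$. A further weight $\omega>0$ is spread evenly over all states, and $f_k$ is the normalised result. Iteration $k$ lasts $\alpha_k/(Z+\omega)$ time units.

To *train* a gate or a group is to give each of its states weight 1 for a time $T$. To *raise* a group $U$ is defined recursively.

- At level 1, train $U$. Then *fire*: for one time unit, give weight 1 to each state of $U$ and of its 0-child, and weight $\varphi$ to each feeder of that child.
- At level $i\ge2$, raise the 0-child, train $U$, and then raise the 1-child.

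By (5), a group at level $i\ge2$ correctly prefers action 1 when it is trained. Its cost then grows to $E_i$ while it receives almost no updates.

Stage $j=1,2,\dots$ uses four operations. **Raise** raises the root of tree $j$. **Close** trains $G_j$. **Open** trains $G_{j-1}$. **Settle** trains the groups of tree $j$ one at a time, by increasing level. They are performed in the order
$$
\begin{array}{ll}
\text{Raise, Close, Open, Settle}&\text{if } r_0>r_1,\\
\text{Settle, Open, Raise, Close, Settle}&\text{if } r_0<r_1.
\end{array}
$$
Before stage 1, the strategy waits in the idle state until $\alpha_k$ is small. Appendix B proves that, with probability at least $1-\delta$, every stage moves the closed gate one place around the ring.

## 3 Fix for initial-visit and first-visit MCES

The following result does not require a local rule. Its bounds may depend on the sample path.

**Theorem 3.** *Assume that the following hold almost surely.*

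1. ***Strict exploring starts.*** $\inf_{k,s,a}\sigma_k(s,a)>0$.
2. ***Bounded weights.*** *The weights $h_k$ and $\ell_k$ are bounded above, and $h_k$ is bounded away from zero.*
3. ***Balance at ties.*** *There are $L<\infty$ and $\varepsilon_k\to0$ such that, for all $k$ and $s$, for $b=\pi_k(s)$ and all $a\ne b$,*
$$\big|(\sigma_kh_k)(s,a)-(\sigma_kh_k)(s,b)\big|\le LD_k(s,a)+\varepsilon_k,\qquad \ell_k(s)\le LD_k(s,a).\tag{6}$$

*Then, almost surely, $q_k\to q_*$ and $\pi_k$ is optimal for all large $k$.*

Call $(s,a)$ *worsening* for $\pi$ if $q_\pi(s,a)<V_\pi(s)$. This property depends on $\pi$ only through $V_\pi$. By the Policy Improvement Theorem, a policy that uses no such pair has value at least $V_\pi$. Let $\Delta$ be the smallest positive value of $V_\pi(s)-q_\pi(s,a)$ over all $\pi,s,a$, or 1 if there is none.

With $b=\pi_k(s)$, equation (2) gives
$$D_{k+1}(s,a)\ge D_k(s,a)+\alpha_k\big(\Gamma_k(s,a)+\xi_k(s,a)\big),\tag{7}$$
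where $\xi_k(s,a)=w_k(s,b)-w_k(s,a)$ is a martingale difference and
$$
\begin{aligned}
\Gamma_k(s,a)={}&\mu_k(s,a)\big(V_{\pi_k}(s)-q_{\pi_k}(s,a)-D_k(s,a)\big)\\
&+\big(\mu_k(s,b)-\mu_k(s,a)\big)\big(V_{\pi_k}(s)-\bar q_k(s)\big).
\end{aligned}\tag{8}
$$
The first term repels a worsening action from the maximum. The second may have either sign, but it only needs to be controlled where the gap is small.

Call iteration $k$ *$B$-regular* if $\|q_k\|,h_k,\ell_k\le B$ and $\sigma_k,h_k\ge1/B$. We use two lemmas, both proved in Appendix A. The second is a version of the seed and lock-in argument of [2].

**Lemma 1.** *If the weights are almost surely bounded above, then $q_k$ is almost surely bounded. Under assumptions 1 and 2, almost surely on the event that $V_{\pi_k}$ is eventually constant, $q_k\to q_*$ and $\pi_k$ is eventually optimal.*

**Lemma 2.** *Given an MDP and positive constants $B,C_0,c,\theta,p_0$, there are $a_0,p_1>0$ with the following property. Let $\sum_{k\ge K}\alpha_k^2\le a_0$ and let $\nu\ge K$ be a stopping time. Suppose that every $k\in[K,\nu)$ is $B$-regular, and that every pair $(s,a)$ worsening for $\pi_k$ with $D_k(s,a)\le\theta$ satisfies:*

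*(a) $\Gamma_k(s,a)\ge c$;*

*(b) with conditional probability at least $p_0$, both $\pi_{k+1}=\pi_k$ and, entrywise,*
$$D_{k+1}\ge(1-C_0\alpha_k)D_k+c\alpha_k\mathbf 1_{(s,a)}.$$

*Then the probability that $V_{\pi_{k+1}}\ne V_{\pi_k}$ for at least $n|\mathcal P|$ indices $k\in[K,\nu)$ is at most $(1-p_1)^n$.*

**Proof of Theorem 3.** Fix $B$ and put $B'=B+\max_\pi\|q_\pi\|$. Choose $\theta\in(0,\Delta/2]$ and $\varepsilon>0$ with
$$(2B\theta+\varepsilon)B'\le\frac{\Delta}{4B^2}.$$
Let $\nu$ be the first $k\ge K$ that is not $B$-regular or that violates (6) with $(L,\varepsilon_k)$ replaced by $(B,\varepsilon)$. Consider $k\in[K,\nu)$ and a pair $(s,a)$ worsening for $\pi=\pi_k$, with $D_k(s,a)\le\theta$.

*Step 1. Small gaps of worsening actions have positive drift.* The first term of (8) is at least $\Delta/(2B^2)$. The second is at least $-(2B\theta+\varepsilon)B'$. This gives (a).

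*Step 2. One gap can be widened without closing another.* We have
$$\big(V_\pi(s)-\bar q_k(s)\big)+\big(q_k(s,a)-q_\pi(s,a)\big)\ge\Delta-\theta\ge\Delta/2 .$$
If the first bracket is at least $\Delta/4$, require the episode to start in $(s,\pi(s))$ and return at least its mean. Otherwise require it to start in $(s,a)$ and return at most its mean. Require also that all first-visit returns are at most $B''$ in absolute value. There are finitely many policies and pairs, so for a large constant $B''$ this event has probability bounded below.

On this event, the update of the start pair adds at least $\alpha_k\Delta/(4B)$ to the gap of $(s,a)$ and reduces no gap. By (6), a later visit to a state $s'$ moves its greedy estimate by at most
$$\alpha_kB(B+B'')\min_{a'\ne\pi(s')}D_k(s',a').$$
For large $K$, it follows that $\pi$ remains greedy and no new tie appears. Hence $\pi$ is retained with probability bounded below. This gives (b) with $C_0=B(B+B'')$.

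*Step 3. The value changes finitely often.* For large $K$, Lemma 2 shows that $V_{\pi_k}$ is eventually constant almost surely on $\{\nu=\infty\}$. By the assumptions and Lemma 1, $\mathbb P(\nu=\infty)$ tends to 1 when $K\to\infty$ and then $B\to\infty$. Lemma 1 completes the proof. ∎

**Proof of Theorem 1.** Suppose the rule is balanced. By Lemma 1 the estimates stay in a bounded box, on which $g$ and $h$ are bounded below and the rule is Lipschitz. Raising $x_a$ to $x_b$ moves $x$ by $D_k(s,a)$ and creates a tie. Thus (3) implies (6), and Theorem 3 gives statement 2. Statement 2 implies statement 3, which implies statement 1 by Theorem 2. ∎

Theorem 3 also repairs the FV/SA algorithm of [4]. Fix any $\theta_0>0$, and call a state *contested* when its two largest estimates differ by less than $\theta_0$.

**Corollary.** *Under strict exploring starts, each of the following converges almost surely to $q_*$.*

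1. *FV/SA MCES, modified at contested states only. There, only a start pair is updated, with learning rate $1/((k+1)g_k(a|s))$.*
2. *Unmodified IV/SA MCES with a fixed, possibly unknown, start-action distribution $g(\cdot|s)$ in each state.*

**Proof.** The martingale strong law gives $\liminf n_k(s,a)/k>0$, so the weights are bounded. They are also at least 1. In case 1, both left-hand sides of (6) vanish at contested states, and $D_k(s,a)\ge\theta_0$ for non-greedy $a$ elsewhere. In case 2, $n_k(s,a)/\sum_{a'}n_k(s,a')\to g(a|s)$, so (6) holds with $L=0$. ∎

If the best action of $q_*$ leads by more than $\theta_0$ in every state, the first algorithm departs from the textbook update only finitely often. The fix uses neither the start-state distribution nor the visit probabilities.

## 4 Convergence under greedy bias from pessimistic estimates

With scalar learning rates and uniform, $\epsilon$-greedy or Boltzmann start actions, both IV and FV MCES satisfy (4). Theorem 2 shows that this condition is not enough. Equation (8) explains why: under (4), its second term is harmful only when $\bar q_k(s)$ overestimates $V_{\pi_k}(s)$. This suggests starting from below.

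**Theorem 4.** *Assume:*

1. ***Discounting and uniform bounds.*** *$\gamma<1$, and a constant $B$ satisfies $\sigma_k,h_k\ge1/B$ and $h_k,\ell_k\le B$.*
2. ***Greedy bias.*** *Condition (4) holds.*
3. ***Pessimistic start.*** *$q_0(s,a)<\min_\pi V_\pi(s)$ for all $(s,a)$.*

*For every $\delta>0$ there is $a_1>0$, depending only on $\delta$, $B$, $q_0$ and the MDP, such that $\sum_k\alpha_k^2\le a_1$ implies $\mathbb P(q_k\to q_*)\ge1-\delta$.*

For example, with non-negative rewards one may take $q_0=-1$ and $\alpha_k=1/(k+k_0)$ with $k_0$ large. Assumption 3 cannot be dropped. The counterexample of Section 2 needs no waiting phase when $\sum\alpha_k^2$ is small, and its failure probability tends to 1 as this sum tends to 0.

*Proof sketch.* While the estimates are pessimistic, Lemma 2 bounds the number of value changes independently of the learning rates. Policies held for an appreciable time improve on one another, and the others are too brief to destroy pessimism. Pessimism in turn makes the mean field contract towards $q_*$. Appendix C gives the full proof.

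## 5 Conclusion

For local rules and $\gamma\in(1/2,1)$, whether MCES converges regardless of the start states is decided entirely at the ties. The equal effective updates of [1, 2] are needed only there, and any departure from them there can be amplified into permanent oscillation. This separates Boltzmann from $\epsilon$-greedy starts. It also shows that a whole episode can be used safely, provided later visits are ignored near ties.

The necessity result has limits. Its MDPs are large and its start-state distributions vary with time. We do not claim that balance is necessary for a fixed start-state distribution, or for count-based learning rates, which are not local rules. An exact criterion in those settings is not addressed here.

## References

[1] O. Oliviers and G. Vinnicombe. Exploring starts are not enough: counterexamples and a fix for Monte Carlo Exploring Starts. arXiv:2606.15247, 2026.

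[2] O. Oliviers and G. Vinnicombe. Convergence of Monte Carlo optimistic policy iteration: beyond uniform state-action updates. arXiv:2606.10580, 2026.

[3] R. S. Sutton. Open theoretical questions in reinforcement learning. *EuroCOLT*, 1999.

[4] R. S. Sutton and A. G. Barto. *Reinforcement Learning: An Introduction*. MIT Press, second edition, 2018.

[5] D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[6] J. N. Tsitsiklis. On the convergence of optimistic policy iteration. *JMLR*, 3:59–72, 2002.

[7] Y. Chen. On the convergence of optimistic policy iteration for stochastic shortest path problem. arXiv:1808.08763, 2018.

[8] J. Liu. On the convergence of reinforcement learning with Monte Carlo Exploring Starts. *Automatica*, 2021.

[9] C. Wang, S. Yuan, K. Shao and K. Ross. On the convergence of the Monte Carlo Exploring Starts algorithm for reinforcement learning. *ICLR*, 2022.

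[10] J. Lubars, A. Winnicki, M. Livesay and R. Srikant. Optimistic policy iteration for MDPs with acyclic transient state structure. Preprint, 2021.

[11] S. Delattre and N. Fournier. Markov decision processes: on the convergence of the Monte-Carlo first visit algorithm. arXiv:2501.08800, 2025.

[12] Y. Chen. Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration: a certified counterexample. arXiv:2606.15978, 2026.

[13] R. J. Williams and L. C. Baird. Analysis of some incremental variants of policy iteration: first steps toward understanding actor-critic learning systems. Technical report, Northeastern University, 1993.

[14] T. J. Perkins and D. Precup. A convergent form of approximate policy iteration. *NIPS*, 2002.

[15] L. E. Dubins and L. J. Savage. A Tchebycheff-like inequality for stochastic processes. *PNAS*, 53:274–275, 1965.

[16] S. P. Singh and R. S. Sutton. Reinforcement learning with replacing eligibility traces. *Machine Learning*, 22:123–158, 1996.

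## Appendix A. Stochastic approximation lemmas

**Proof of Lemma 1.** Fix a pair. Returns have uniformly bounded variance, so the martingale differences $\eta_k(\tilde q_k-q_{\pi_k})$ have almost surely summable conditional variances. Their series therefore converges. Let $R_k\to0$ be its tail from $k$, and put $z_k=q_k+R_k$. Then
$$z_{k+1}=(1-\eta_k)z_k+\eta_k(q_{\pi_k}+R_k).$$
Eventually $\eta_k\le1$, so $z_k$ and $q_k$ are bounded.

Under assumptions 1 and 2, the conditional Borel–Cantelli lemma gives $\sum\eta_k=\infty$. If $V_{\pi_k}$ is eventually constant, then so is $q_{\pi_k}$, and $q_k$ converges to this constant. Any policy used infinitely often is then greedy for its own action values, and hence optimal. ∎

**Proof of Lemma 2.** At $B$-regular iterations, $|\Gamma_k|\le C$ and $\mathbb E[\xi_k^2\mid\mathcal F_k]\le C$ for a constant $C$. Set $\xi_k=0$ for $k\ge\nu$. Let $I$ be the number of pairs, and choose $A$ with $I/(1+Ac/C)\le1/4$. The smallness conditions used below all follow by taking $a_0$ small, since $\alpha_k\le\sqrt{a_0}$ for $k\ge K$.

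Take a finite stopping time $\tau\in[K,\nu]$, and let $W$ be the set of pairs worsening for $\pi_\tau$. Call $\tau$ *successful* if either the value does not change again up to time $\nu$, or its next change is an improvement. We bound the conditional probability of success from below.

*Step 1. Seed.* While $k<\nu$ and some pair in $W$ has $D_k<A\alpha_k\le\theta$, require the event in (b) for one such pair. Consider
$$\Phi_k=\sum_{W}\min\{D_k/\alpha_k,\;A+c\}\le I(A+c).$$
Since $\alpha_{k+1}\le\alpha_k$, each such step gives
$$\Phi_{k+1}\ge(1-C_0\alpha_k)\Phi_k+c\ge\Phi_k+c/2.$$
The procedure thus ends within $n_0=\lceil2I(A+c)/c\rceil$ steps, and all its requirements are met with probability at least $p_0^{n_0}$. It ends at a stopping time $u$ with the policy unchanged. Either $u=\nu$, which is a success, or $D_u\ge A\alpha_u$ on $W$.

*Step 2. Lock-in.* Fix a pair in $W$ and put $S_n=\sum_{k=u}^{n-1}\alpha_k\xi_k$. Suppose $D_n=0$ at a time $n$ no later than both $\nu$ and the next change of value. The pair is worsening throughout $[u,n)$.

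If $D_k\le\theta$ on this whole interval, (7) and (a) give
$$-S_n\ge A\alpha_u+c\sum_{k=u}^{n-1}\alpha_k.\tag{9}$$
The Dubins–Savage inequality [15] states that a square-integrable martingale $X$ with $X_0=0$ and predictable variation $\langle X\rangle$ satisfies $\mathbb P(\exists n: X_n\ge a+b\langle X\rangle_n)\le1/(1+ab)$ for $a,b>0$. Here $\langle S\rangle_n\le C\alpha_u\sum_{k=u}^{n-1}\alpha_k$. Hence (9) occurs for some $n$ with probability at most $1/(1+Ac/C)$.

Otherwise, let $i<n$ be the last index with $D_i>\theta$. Then $0\ge\theta-C\alpha_i+S_n-S_i$, so $\sup|S|\ge\theta/4$. By Doob's inequality this has probability at most $16Ca_0/\theta^2\le1/(4I)$.

A union bound shows that, with probability at least $1/2$, all gaps in $W$ stay positive up to and including the earlier of $\nu$ and the next change. A new policy at that time avoids $W$, so it is an improvement.

*Step 3. Counting.* Success has conditional probability at least $p_0^{n_0}/2$. Apply this at $K$ and at each later change. A strictly increasing chain of policy values has at most $|\mathcal P|$ members, so $|\mathcal P|$ consecutive successes end the changes. The lemma follows with $p_1=(p_0^{n_0}/2)^{|\mathcal P|}$. ∎

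The remaining proofs remove the noise by a standard device.

**Lemma 3.** *Let $\gamma<1$ and $\|q_k\|,h_k,\ell_k\le B$ for $k\ge K$. Put $t_k=\sum_{i=K}^{k-1}\alpha_i$. Let $\hat q$ be the continuous path with $\hat q(0)=q_K$ and derivative $\mu_k(q_{\pi_k}-q_k)$ on $(t_k,t_{k+1})$. With probability at least $1-C\zeta^{-2}\sum_{k\ge K}\alpha_k^2$,*
$$\|\hat q(t)-q_k\|\le\zeta\qquad\text{for all }k\ge K\text{ and }t\in[t_k,t_{k+1}].$$
*Here $C$ depends only on $B$ and the MDP.*

**Proof.** We have $q_k-\hat q(t_k)=\sum_{i=K}^{k-1}\alpha_iw_i$ with $w_i$ bounded. Doob's inequality bounds these sums by $\zeta/2$ with the stated probability. Within one interval, $\hat q$ moves by $O(\alpha_K)$. For $C$ large enough, this is at most $\zeta/2$ unless the claim is vacuous. ∎

## Appendix B. Proof of Theorem 2

Put $\rho=(\beta-\frac12)\min\{c_0,c_1\}/10$, and choose $T$ with $(Y+1)e^{-m_-T}\le\rho/2$. Every $c_i$ and every margin $\beta E_{i-1}-c_i$ is at least $10\rho$, and $c_0,c_1\ge20\rho$. The duration of a stage is now fixed. It does not depend on $N$ or $M$, and neither does $Y$.

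We first argue deterministically on the event of Lemma 3, with accuracy $\kappa\zeta$. In the time and cost units of Section 2, the estimates stay within $\zeta$ of a path satisfying
$$\dot y=\mu\,(J-y+e),\qquad |e|\le\zeta .\tag{10}$$
The *target* $J(s,a)\in[0,Y]$ is the expected discounted cost under the current policy, and the *rate* is $\mu=(Z+\omega)\mu_k$. An action is selected whenever its $y$ is smaller than the other's by more than $2\zeta$.

We write $o(1)$ for a quantity that is made as small as we wish, uniformly over all stages, by choosing $N$ large, then $M$ large, then $\omega$ and $\kappa$ small, and finally $\zeta$ and $\alpha_K$ small. This absorbs the rounding of operations to whole iterations.

*Step 1. Operations do not interfere.* The following hold during stage $j$.

(i) A state being trained has both rates at least $m_-$. If its targets remain within $o(1)$ of constants, its estimates end within $\rho$ of these constants.

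(ii) Consider $G_j$ or a state of tree $j$. Apart from its own assigned weight and that of its feeder, it receives rate at most
$$H(1/N+Zp^M+\omega)=o(1).$$
The first term covers episodes from a trained ancestor, which are spread over at least $N$ times as many states as they start from. The second covers episodes that travel around the ring, and the third covers exploration. Such a state therefore moves by $o(1)$ during the parts of the stage in which it has no assigned weight. When it has weight, its rates are at most $\Lambda$.

(iii) The estimate of action 1 at a gate always equals 1. At a closed gate that is not being trained, action 0 is non-greedy and has rate at most $H\omega$. Its estimate therefore moves by $o(1)$.

(iv) Call *passive* the states of the other trees and the gates other than $G_{j-1}$ and $G_j$. After Open, count $G_{j-1}$ as passive too. Suppose that all passive states select action 0. Let a passive state lie $n_1$ moves after $G_{j-1}$ and $n_2$ moves before $G_j$, so that
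$$n_1+n_2=(M-1)(d+2)\ge M.$$
Its rates are at most $H(Zp^{n_1}+\omega)$, and its targets differ from the rest values by at most $Y\beta^{n_2}$. By (10), its distance from rest grows at speed at most
$$HY(Zp^M+\omega)+H(Z+\omega)\zeta .$$
Since $Mp^M\to0$, the growth over $M$ stages is $o(1)$.

Let $z$ be the expected cost from $G_{j-1}$ under the current policy. Then $z=1$ when this gate is closed. Under the hypothesis of (iv), its target for action 0 is at most $Y\beta^M$, so $z=o(1)$ when it is open. If all descendants of a state at level $i$ in tree $j$ select action 0, its targets are
$$\beta^{i+1}z+ac_i.\tag{11}$$

We prove by induction that, at the start of stage $j$,
$$y(G_{j-1},0)\ge2-2\rho,\quad\text{and all other gate and tree estimates are within $2\rho$ of rest.}\tag{12}$$
The induction also maintains that each of these other estimates was within $\rho$ of rest at time 0 or at the end of its last training, at most $M$ stages earlier. By (ii) and (iv), it stays within $2\rho$ of rest until it next receives weight. A passive state therefore cannot be the first to violate the hypothesis of (iv), and that hypothesis holds throughout.

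*Step 2. Settling and opening.* By (i), (ii) and induction on the level, Settle leaves tree $j$ within $2\rho$ of (11), with $z=1$ or $z=0$ according to the state of $G_{j-1}$. All its states then select action 0. By (i), Open brings $G_{j-1}$ within $\rho$ of rest.

Define $(z_-,z_+)=(0,1)$ if $r_0>r_1$, and $(z_-,z_+)=(1,0)$ otherwise. With either order of operations, $z=z_++o(1)$ throughout Raise. Moreover, each group stays within $2\rho$ of $\beta^{i+1}z_-+ac_i$, and selects action 0, until it first receives weight during Raise.

*Step 3. Firing creates an error.* Let $U$ be a group at level 1. Its training leaves it within $\rho$ of $\beta^2z_++ac_1$. Consider a leaf $s$ of its 0-child during the firing interval, which we label $[0,1]$. Whenever $s$ selects action 0, its two rates are $r_0+o(1)$ and $r_1+o(1)$. Compare its estimates with
$$y^\circ_a(t)=\beta z_++ac_0+\beta(z_--z_+)e^{-r_at}.$$
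By the choice of $z_\pm$ and $c_0$,
$$y_0^\circ(t)-y_1^\circ(t)=\beta|e^{-r_0t}-e^{-r_1t}|-c_0\ge c_0\qquad\text{for }t\in[1/2,1].$$

Let $\tau$ be the total time in $[0,1]$ for which $s$ selects action 1. The difference $v=y(s,a)-y_a^\circ$ satisfies
$$\dot v=-\mu v+(\mu-r_a)(\beta z_++ac_0-y_a^\circ)+o(1).$$
The last bracket has absolute value at most 1. Hence $|v|\le2\rho+\Lambda\tau+o(1)$.

If $\tau<\tau_0$, then $y(s,0)-y(s,1)\ge c_0/2-4\rho-o(1)>2\zeta$ throughout $[1/2,1]$. This forces $\tau\ge1/2$, a contradiction. Every leaf of the 0-child thus selects action 1 for a time at least $\tau_0$.

Let $F(t)$ be the fraction of these leaves selecting action 1, so that $\int_0^1F\ge\tau_0$. A state $s'\in U$ has targets $\beta^2z+\beta c_0F(t)$ and $\beta^2z+c_1$, and rates in $[m_-,\Lambda]$. Solving (10) gives, at time 1,
$$y(s',0)-\beta^2z_+\ge m_-e^{-\Lambda}\beta c_0\tau_0-2\rho=2c_1-2\rho,$$
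$$y(s',1)-\beta^2z_+\le c_1+2\rho .$$
Hence $U$ selects action 1, and by (ii) it does so until it is trained in the final Settle. The fired leaves may now select either action, but the greedy path from $U$ avoids them.

*Step 4. The tree amplifies the error.* We claim that, once a group at level $i$ has been raised, the expected cost from each of its states is $\beta^{i+1}z+E_i$ until the final Settle. Step 3 proves this for $i=1$.

For $i\ge2$, the group is trained when its 0-child has been raised and the subtree of its 1-child still selects action 0. Its targets are then
$$\beta^{i+1}z+\beta E_{i-1}\qquad\text{and}\qquad\beta^{i+1}z+c_i .$$
The second is smaller by at least $10\rho$. By (i) and (ii), the group adopts action 1 and keeps it. Raising the 1-child then makes its cost $\beta^{i+1}z+c_i+\beta E_{i-1}$, which proves the claim by (5).

During Close, the target of $(G_j,0)$ is therefore at least $\beta E_d\ge2$. Its estimate ends at $2-\rho$ or more, and the gate stays closed by (iii). Open and the final Settle bring $G_{j-1}$ and each group of tree $j$ within $\rho$ of rest at the end of their training. This proves (12) for stage $j+1$ and completes the induction.

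Thus $y(G_0,0)$ is infinitely often at least $2-2\rho$ and infinitely often at most $2\rho$. The estimates have no limit. At the start of each stage a gate is closed, so the policy is suboptimal.

*Step 5. Probability.* Fix $N,M,\omega,\kappa,\zeta$ so that the above holds. Choose $K$ so large that $\alpha_K$ is as small as required, $\alpha_KH\le1$, and the event of Lemma 3 has probability at least $1-\delta/2$ when $q_K=q_0$.

For $k<K$, take $f_k$ with full support and mass at least $1-\delta/(2K)$ on the idle state. The estimates of that state are exact, so $q_K=q_0$ with probability at least $1-\delta/2$. Begin stage 1 at iteration $K$. The resulting sequence $\{f_k\}$ is deterministic and bounded below. ∎

## Appendix C. Proof of Theorem 4

Take $a_1$ so small that all learning rates are at most 1. The estimates are then bounded by a constant, and after enlarging $B$ every iteration is $B$-regular. Let $0<\mu_-\le\mu_k\le\mu_+$ and $t_k=\sum_{i<k}\alpha_i$. Below, $C$ denotes constants that depend only on $B$ and the MDP.

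Choose $r>0$ such that every policy greedy for an estimate within $r$ of $q_*$ is optimal. Choose $T>0$ with
$$\|q_0-q_*\|e^{-\mu_-(1-\gamma)T/2}\le r/2.$$
Put $\rho_0=\min_{\pi,s}(V_\pi(s)-\bar q_0(s))>0$ and $\rho=\rho_0e^{-\mu_+T}/4$. Let $\nu$ be the first $k$ at which $t_k>T$, or $V_{\pi_k}(s)-\bar q_k(s)<\rho$ for some $s$.

*Step 1. Few value changes occur before $\nu$.* We verify the hypotheses of Lemma 2 with $\theta=\Delta/2$. For $k<\nu$, the second term of (8) is non-negative, which gives (a).

For (b), start an episode in $(s,\pi(s))$, where $\pi=\pi_k$. Let $0=\tau_1<\tau_2<\cdots$ be the times at which it reaches a new state, with $\tau_{i+1}=\infty$ after the last one. For finite $\tau_i$, define
$$X_i=\sum_{t=\tau_i}^{\tau_{i+1}-1}\gamma^{t-\tau_i}r_t+\gamma^{\tau_{i+1}-\tau_i}V_\pi(s_{\tau_{i+1}})-V_\pi(s_{\tau_i}),$$
where $s_t,r_t$ are the states and rewards of the episode and the middle term is zero if $\tau_{i+1}=\infty$.

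Given the past, $X_i$ has mean zero. Its law depends only on $\pi$, the current state and the set of visited states. There are finitely many possibilities, so $X_i\ge0$ with conditional probability at least some $p_2>0$. All $X_i$ are therefore non-negative with probability at least $p_2^{|\mathcal S|}$.

On this event every first-visit return is at least its mean, since the excess at time $\tau_i$ is $\sum_{j\ge i}\gamma^{\tau_j-\tau_i}X_j$. Only greedy estimates are updated, and none decreases. The one at $s$ increases by at least $\alpha_k\rho/B$. This gives (b).

By Lemma 2 there is an integer $n$, independent of $\{\alpha_k\}$, with the following property. With probability at least $1-\delta/2$, the iterations in $[0,\nu)$ form at most $n$ blocks on which $V_{\pi_k}$ is constant.

For any $\zeta>0$, a small enough $a_1$ ensures that, with probability at least $1-\delta/2$, the event of Lemma 3 holds and all partial sums of $\alpha_k\xi_k(s,a)$ are at most $\zeta$ in absolute value. We work on the intersection of these events and choose $\zeta$ below.

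*Step 2. Long blocks improve on one another.* Consider a block with value $V$ and duration at least $\lambda$. By (7) and (a), each pair worsening for $V$ ends the block with gap at least $\min\{\theta/2,c\lambda\}-2\zeta$. Over a duration $t$, a gap changes by at most $Ct+4\zeta$. Hence there is $c'\in(0,1)$ such that, for small $\lambda$ and for $\zeta$ small relative to $\lambda$, every policy selected within time $c'\lambda$ after the block has value at least $V$.

Fix a small $\lambda_0$, put $\lambda_{i+1}=c'\lambda_i/(2n)$, and take $\zeta$ small relative to $\lambda_{n+1}$. One of the $n+1$ intervals $[\lambda_{i+1},\lambda_i)$, $0\le i\le n$, contains no block duration. For this $i$, call a block *long* if it lasts at least $\lambda_i$. The other blocks together last less than $c'\lambda_i$.

Let $W_k$ be the value of the latest long block begun by iteration $k$, or the pointwise minimum of the $V_\pi$ if there is none. We have shown that $W_k$ is non-decreasing and that $V_{\pi_k}\ge W_k$ for all $k\le\nu$.

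*Step 3. Pessimism survives until time $T$.* Suppose $t_\nu\le T$. In a long block with value $V$, any action selected at $s$ has target $V(s)$ throughout the block. If the block starts at iteration $u$ with $V(s)\ge\bar q_u(s)$, Lemma 3 gives
$$V(s)-\bar q_k(s)\ge\big(V(s)-\bar q_u(s)\big)e^{-\mu_+(t_k-t_u)}-C\zeta$$
up to and including its end. Over all the other blocks, $\bar q_k(s)$ moves by at most $C\lambda_0+Cn\zeta$ in total. Since $W_k$ only increases, induction over the blocks yields
$$V_{\pi_\nu}(s)-\bar q_\nu(s)\ge W_\nu(s)-\bar q_\nu(s)\ge\rho_0e^{-\mu_+T}-C\lambda_0-Cn\zeta\ge2\rho$$
for small $\lambda_0$ and $\zeta$. This contradicts the definition of $\nu$. Hence $t_\nu>T$.

*Step 4. Pessimism gives a contraction.* For $k<\nu$ we have $V_{\pi_k}\ge\bar q_k$. The Bellman equations and $q_{\pi_k}\le q_*$ then give
$$\|q_{\pi_k}-q_*\|\le\gamma\|q_k-q_*\|.\tag{13}$$
Put $E(t)=\|\hat q(t)-q_*\|$ and take $\zeta\le(1-\gamma)r/8$. Whenever (13) holds and $E\ge r/2$, we have almost everywhere
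$$\dot E\le-\mu_-\big((1-\gamma)E-2\zeta\big)\le-\mu_-(1-\gamma)E/2 .$$
Thus $E(T)\le r/2$. While $E<r-\zeta$, the policy is optimal and (13) holds trivially. So $E$ never exceeds $r/2$ after time $T$. The policy remains optimal, and $q_k\to q_*$ by Lemma 1. ∎
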